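\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[all]{xy}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Kh}{{\ensuremath{\mathcal{K}h}}}
\newcommand{\K}{{\ensuremath{\mathcal{K}}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PROP}{\mathrm{PROP}}
\newcommand{\ACT}{\mathrm{ACT}}
\newcommand{\SKh}{\mathbb{SKH}}
\newcommand{\Dom}{\mathtt{dom}}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\cls}[1]{\|#1\|}

\title{Strategically Knowing How as a Closure Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fervari, Herzig, Li and Wang that
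their single-agent logic of knowing that and knowing how is sound, strongly
complete and decidable. The semantics is the original one, over arbitrary
models. In every model, knowing how is a closure operator on sets of epistemic
equivalence classes, namely the attractor of a reachability game. This fact
validates the axioms without any composition of strategies, and it reduces the
truth lemma to one derived rule. The model used for completeness is obtained by
two rounds of selection from the maximal consistent sets. For a formula with
$n$ subformulas it has at most $n^3$ states, so the same proof shows that
single-agent satisfiability is NP-complete.
\end{abstract}

\section{Introduction}

Epistemic logic traditionally describes what an agent knows to be the case.
Following Wang's logic of linear plans \cite{Wang15}, Fervari, Herzig, Li and
Wang \cite{FHLW17} added to the usual modality $\K$ a modality $\Kh$ for what
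the agent \textit{knows how} to bring about. The formula $\Kh\phi$ holds when
she has a uniform strategy that always stops, and stops only where she knows
$\phi$. Their main theorem says that a proof system $\SKh$ is sound and
strongly complete for this semantics, and that it is decidable.

The longest part of their proof concerns the axiom $\Kh\Kh p\to\Kh p$. One
would like to run one strategy after another, but a strategy has no memory, and
different strategies can interfere.

\begin{example}\label{ex.rooms}
A robot at $r$ enters a building and finds itself in room $u$ or room $v$; it
can see which. From either room it can cross to the other, or exit to the
garden $g$, the only place where $p$ holds.
\[\xymatrix@R=12pt@C=45pt{
 & u\ar[dr]^{\mathtt{exit}}\ar@{<->}[dd]^{\mathtt{cross}} & \\
r\ar[ur]^{\mathtt{enter}}\ar[dr]_{\mathtt{enter}} & & g:p\\
 & v\ar[ur]_{\mathtt{exit}} &
}\]
The strategy ``cross at $u$, exit at $v$'' witnesses $\Kh p$ at $u$, and its
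mirror image witnesses $\Kh p$ at $v$. Yet a robot that obeys in each room the
witness for that room will cross forever. It does better to discard both
witnesses and work backwards from the goal: first $g$, then $u$ and $v$,
then $r$.
\end{example}

In \cite{FHLW17} such conflicts are resolved by well-ordering the given
strategies, trimming them one by one, and merging them in three stages, with a
separate analysis of executions at each stage. Li's tableau method \cite{Li23}
relies on that proof, and Liu and Wang \cite{LiuWang25} repeat the construction
for distributed knowing how. Li and Wang \cite{LiWang21plan} obtain simpler
soundness and completeness proofs from finite execution trees, but for a
different semantics, with syntactic plans over finite models with perfect
recall. They have also given a neighborhood semantics with the same validities
as the original one \cite{LiWang21nbhd}.

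We keep the original semantics and work backwards from the goal, as in the
example. The proof has three parts:
\begin{itemize}
\item One lemma identifies $\Kh$ with a closure operator. It is the only step
that reasons about executions. The composition axiom then says that closure is
idempotent.
\item For completeness we select some maximal consistent sets, and check that
the classes containing $\Kh\phi$ form the closure of those containing $\K\phi$.
No relativized atoms, witness strategies or execution trees are needed.
\item For a single formula, the selected model has cubic size, where the bound
in \cite{FHLW17} is exponential. Decidability follows, and so does
NP-completeness of satisfiability.
\end{itemize}

The ingredients have precedents. Our closure, with its ordinal ranks, is the
classical attractor of reachability games (see \cite{Zielonka98}), which also
underlies strong planning \cite{CPRT03}. On finite models it has been used for
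model checking knowing how, by Li and Wang \cite{LiWang21plan} and by Wang and
de Haan \cite{WangdeHaan26}; Claim~6 of the latter is a finite version of our
Lemma~\ref{lem.closure}. From \cite{FHLW17} we take the use of formulas as
actions, the derived rule in Proposition~\ref{prop.key}, and the idea of
refuting a strategy by an execution that stays outside a given set. Witnesses
for the pairs $\{\K\psi,\neg\Kh\chi\}$ occur there and in Li's tableaux
\cite{Li23}. Keeping only a few witnesses goes back to Ladner \cite{Ladner77}
for $\mathbb{S}5$ and to Vardi \cite{Vardi89} for non-normal logics. Our
contribution is to base the whole theorem on the closure, over arbitrary
models, and to observe that one witness per pair serves the entire model. As
far as we know, the resulting NP bound is new. Satisfiability is
PSPACE-complete with two or more agents \cite{Li23}, and NP-complete for the
different logic of linear plans \cite{ABCCDF26}.

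Section~\ref{sec.ls} recalls the definitions. Section~\ref{sec.ax} proves the
closure lemma and soundness, and Section~\ref{sec.comp} proves completeness and
decidability. No result about knowing how is assumed. As in \cite{FHLW17}, we
use the Axiom of Choice.

\section{Language and Semantics}\label{sec.ls}

The notions in this section are those of \cite{FHLW17}. Fix a countable set
$\PROP$ of proposition letters.

\begin{definition}[Language]
Formulas are generated by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\K\phi\mid\Kh\phi
\qquad(p\in\PROP).\]
The symbols $\bot$, $\lor$ and $\to$ have their classical definitions.
\end{definition}

\begin{definition}[Models]
A model $\M=\langle W,\ACT,\sim,\{\rel{a}\mid a\in\ACT\},V\rangle$ consists of
a non-empty set $W$ of states, a set $\ACT$ of actions, an equivalence relation
$\sim$ on $W$, a binary relation $\rel{a}$ on $W$ for each action $a$, and a
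valuation $V:W\to2^{\PROP}$.
\end{definition}

We write $[s]$ for the $\sim$-class of $s$ and $[W]$ for the set of all
classes; $x$ and $y$ range over $[W]$. Put $x\rel{a}y$ if $s\rel{a}t$ for some
$s\in x$ and $t\in y$. An action $a$ is \emph{uniformly executable} at $x$ if
every state in $x$ has an $a$-successor.

\begin{definition}[Strategies and executions]
A \emph{strategy} is a partial function $\sigma:[W]\to\ACT$ with $\sigma(x)$
uniformly executable at $x$ for each $x\in\Dom(\sigma)$; its domain may be
empty. An \emph{execution} of $\sigma$ from $x_0$ is a non-empty finite or
infinite sequence $x_0x_1\cdots$ in which consecutive terms satisfy
$x_i\in\Dom(\sigma)$ and $x_i\rel{\sigma(x_i)}x_{i+1}$. It is \emph{complete}
if it is infinite or ends outside $\Dom(\sigma)$. For $G\subseteq[W]$, we say
that $\sigma$ \emph{wins $G$ from $x$} if every complete execution of $\sigma$
from $x$ is finite and ends in $G$.
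\end{definition}

\begin{definition}[Semantics]
Truth at a state is given by
\[\begin{array}{lcl}
\M,s\vDash p &\iff& p\in V(s)\\
\M,s\vDash\neg\phi &\iff& \M,s\nvDash\phi\\
\M,s\vDash\phi\land\psi &\iff& \M,s\vDash\phi\text{ and }\M,s\vDash\psi\\
\M,s\vDash\K\phi &\iff& [s]\in G_\phi\\
\M,s\vDash\Kh\phi &\iff& \text{some strategy wins $G_\phi$ from $[s]$,}
\end{array}\]
where $G_\phi=\{x\in[W]\mid\M,t\vDash\phi\text{ for all }t\in x\}$.
\end{definition}

For a set $\Sigma$ of formulas, $\Sigma\vDash\phi$ means that $\phi$ is true at
every state, in every model, at which all members of $\Sigma$ are true.

\section{Axiomatization}\label{sec.ax}

\subsection{The proof system}

The system $\SKh$ of \cite{FHLW17} has the following axioms and rules.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\multicolumn{4}{l}{\textbf{Axioms}}\\
\ax{TAUT} & propositional tautologies & \ax{AxKtoKh} & $\K p\to\Kh p$\\
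\ax{DISTK} & $\K p\land\K(p\to q)\to\K q$ & \ax{AxKhtoKhK} & $\Kh p\to\Kh\K p$\\
\ax{T} & $\K p\to p$ & \ax{AxKhtoKKh} & $\Kh p\to\K\Kh p$\\
\ax{4} & $\K p\to\K\K p$ & \ax{AxKhKh} & $\Kh\Kh p\to\Kh p$\\
\ax{5} & $\neg\K p\to\K\neg\K p$ & \ax{AxKhbot} & $\Kh\bot\to\bot$\\[6pt]
\multicolumn{4}{l}{\textbf{Rules}}\\
\ax{MP} & $\dfrac{\phi\quad\phi\to\psi}{\psi}$ &
\ax{NECK} & $\dfrac{\phi}{\K\phi}$\\[12pt]
\ax{MONOKh} & $\dfrac{\phi\to\psi}{\Kh\phi\to\Kh\psi}$ &
\ax{SUB} & $\dfrac{\phi}{\phi[\psi/p]}$
\end{tabular}
\end{center}
We write $\Sigma\vdash\phi$ if $\bigwedge\Sigma'\to\phi$ is a theorem for some
finite $\Sigma'\subseteq\Sigma$, and call $\Sigma$ \emph{consistent} if
$\Sigma\nvdash\bot$.

\subsection{Validity of the axioms}

We first describe $\Kh$ in terms of single steps.

\begin{definition}[Moves and closure]
If $a$ is uniformly executable at $x$, the non-empty set
$\{y\mid x\rel{a}y\}$ is called a \emph{move at $x$}. A set $X\subseteq[W]$ is
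\emph{closed} if $x\in X$ whenever some move at $x$ is a subset of $X$. The
\emph{closure} $\overline{G}$ of $G\subseteq[W]$ is the least closed superset
of $G$.
\end{definition}

The closure exists because $[W]$ is closed and intersections of closed sets are
closed.

\begin{lemma}\label{lem.closure}
In any model, some strategy wins $G$ from $x$ iff $x\in\overline{G}$. In
particular, $\M,s\vDash\Kh\phi$ iff $[s]\in\overline{G_\phi}$.
\end{lemma}
\begin{proof}
\textbf{Left to Right}: Let $x\notin\overline{G}$ and let $\sigma$ be any
strategy. Since $\overline{G}$ is closed, each
$y\in\Dom(\sigma)\setminus\overline{G}$ has a $\sigma(y)$-successor outside
$\overline{G}$. Start at $x$ and pass to such a successor for as long as
$\sigma$ is defined. This gives a complete execution that never meets $G$, so
$\sigma$ does not win $G$ from $x$.

\textbf{Right to Left}: Give rank $0$ to the members of $G$. By recursion on
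ordinals $\alpha>0$, give rank $\alpha$ to each class that is not yet ranked
and has a move consisting of classes of rank below $\alpha$. The ranked classes
form a closed set: if all members of a move at $y$ are ranked, and $\alpha$
exceeds their ranks, then $y$ has rank at most $\alpha$. Hence every
$x\in\overline{G}$ is ranked.

For each $y$ of positive rank, choose an action $\sigma(y)$ giving a move at
$y$ that consists of classes of smaller rank. Leave $\sigma$ undefined
elsewhere. Along an execution of $\sigma$ from a ranked class the ranks
strictly decrease, so the execution is finite. If it is complete, it ends at a
ranked class outside $\Dom(\sigma)$, that is, in $G$.
\end{proof}

In Example~\ref{ex.rooms}, with $G=\{[g]\}$, the classes of $g,u,v,r$ have
ranks $0,1,1,2$, and the resulting strategy exits from both rooms.

\begin{theorem}[Soundness]\label{thm.sound}
If $\vdash\phi$ then $\vDash\phi$.
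\end{theorem}
\begin{proof}
The axioms in the left column, with \ax{MP} and \ax{NECK}, are those of
$\mathbb{S}5$, and are sound because $\sim$ is an equivalence relation. The
rule \ax{SUB} preserves validity because strategies and executions do not
depend on the valuation: evaluating $\phi[\psi/p]$ amounts to evaluating $\phi$
after making $p$ true exactly where $\psi$ is.

By the semantics and Lemma~\ref{lem.closure}, $G_{\K\phi}=G_\phi$ and
$G_{\Kh\phi}=\overline{G_\phi}$. The first equation gives \ax{AxKhtoKhK}, and
the second gives \ax{AxKhtoKKh}. The remaining principles become properties of
closure:
\[\begin{array}{ll@{\qquad\quad}ll}
\ax{AxKtoKh}: & G\subseteq\overline{G}, &
\ax{MONOKh}: & G\subseteq H\text{ implies }\overline{G}\subseteq\overline{H},\\[3pt]
\ax{AxKhKh}: & \overline{\overline{G}}\subseteq\overline{G}, &
\ax{AxKhbot}: & \overline{\emptyset}=\emptyset.
\end{array}\]
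The last holds because moves are non-empty, and the other three because
$\overline{G}$ is the least closed superset of $G$.
\end{proof}

The appeal to choice cannot be removed. Given a non-empty family
$(B_i)_{i\in I}$ of non-empty sets, take pairwise distinguishable states $r$,
$g$ and $s_i$ for $i\in I$, with $p$ true only at $g$. Let one action lead from
$r$ to all the $s_i$, and for each $b\in B_i$ let an action $(i,b)$ lead from
$s_i$ to $g$. Without using choice we see that $\Kh\Kh p$ holds at $r$, while a
witness for $\Kh p$ at $r$ picks an element of every $B_i$.

\section{Completeness and Decidability}\label{sec.comp}

By Lindenbaum's lemma, every consistent set extends to a maximal consistent set
(MCS). For MCSs $\Delta$ and $\Gamma$, write $\Delta\sim\Gamma$ if they contain
the same formulas of the form $\K\theta$. They then also contain the same
formulas of the form $\Kh\theta$, since
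$\vdash\Kh\theta\leftrightarrow\K\Kh\theta$ by \ax{AxKhtoKKh} and \ax{T}. We
need the usual existence lemma for $\mathbb{S}5$.

\begin{proposition}\label{prop.exist}
If $\Delta$ is an MCS and $\K\psi\notin\Delta$, then $\psi\notin\Gamma$ for
some MCS $\Gamma\sim\Delta$.
\end{proposition}
\begin{proof}
The set $\{\theta\mid\K\theta\in\Delta\}\cup\{\neg\psi\}$ is consistent, as
otherwise \ax{NECK} and \ax{DISTK} would give $\K\psi\in\Delta$. Extend it to
an MCS $\Gamma$. If $\K\theta\in\Delta$ then $\K\theta\in\Gamma$ by \ax{4}, and
if $\neg\K\theta\in\Delta$ then $\neg\K\theta\in\Gamma$ by \ax{5}.
\end{proof}

Fix a consistent set $\Sigma$, finite or infinite. Let $\Phi$ be the set of
subformulas of its members, and let
$A=\{\psi\mid\K\psi\in\Phi\text{ or }\Kh\psi\in\Phi\}$.

\begin{definition}[Selected model]
Select MCSs in two rounds.
\begin{enumerate}
\item Select one MCS $\Delta_0\supseteq\Sigma$. For each $\psi\in A$ and
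$\chi\in A\cup\{\bot\}$ with $\nvdash\K\psi\to\Kh\chi$, select one MCS
containing $\K\psi$ and $\neg\Kh\chi$.
\item For each $\Delta$ selected in the first round and each $\psi\in A$ with
$\K\psi\notin\Delta$, select one MCS $\Gamma\sim\Delta$ with
$\psi\notin\Gamma$, using Proposition~\ref{prop.exist}.
\end{enumerate}
The model $\M^\Sigma$ is given by:
\begin{itemize}
\item $W$ is the set of selected MCSs, with $\sim$ restricted to $W$;
\item $\ACT=A$, and $\Delta\rel{\psi}\Gamma$ iff $\Kh\psi\in\Delta$ and
$\K\psi\in\Gamma$;
\item $V(\Delta)=\Delta\cap\Phi\cap\PROP$.
\end{itemize}
\end{definition}

Classes, moves and closures now refer to $\M^\Sigma$. If $\theta$ begins with
$\K$ or $\Kh$, all members of a class agree on whether they contain $\theta$.
Let $\cls{\theta}$ be the set of classes whose members do.

\begin{proposition}\label{prop.key}
For every $\chi\in A$, $\overline{\cls{\K\chi}}=\cls{\Kh\chi}$.
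\end{proposition}
\begin{proof}
We first show that, for all $\psi\in A$ and $\chi\in A\cup\{\bot\}$,
\[\cls{\K\psi}\subseteq\cls{\Kh\chi}\quad\text{implies}\quad
\cls{\Kh\psi}\subseteq\cls{\Kh\chi}.\tag{$\ast$}\]
If the left inclusion holds, the first round selected no MCS for the pair
$(\psi,\chi)$, so $\vdash\K\psi\to\Kh\chi$. By \ax{MONOKh},
$\vdash\Kh\K\psi\to\Kh\Kh\chi$. With \ax{AxKhtoKhK} and \ax{AxKhKh} we get
$\vdash\Kh\psi\to\Kh\chi$, and hence the right inclusion.

By \ax{AxKhbot}, $\cls{\Kh\bot}=\emptyset$. So $(\ast)$ for $\chi=\bot$ says
that $\cls{\K\psi}$ is non-empty whenever $\cls{\Kh\psi}$ is. By the definition
of $\rel{\psi}$, the moves at a class $x$ are therefore exactly the sets
$\cls{\K\psi}$ with $\psi\in A$ and $x\in\cls{\Kh\psi}$.

Now let $\chi\in A$. Given this description of the moves, $(\ast)$ says that
$\cls{\Kh\chi}$ is closed. It includes $\cls{\K\chi}$ by \ax{AxKtoKh}. It lies
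inside every closed superset of $\cls{\K\chi}$, because $\cls{\K\chi}$ is a
move at each of its members.
\end{proof}

\begin{lemma}[Truth lemma]\label{lem.truth}
For all $\phi\in\Phi$ and $\Delta\in W$, $\M^\Sigma,\Delta\vDash\phi$ iff
$\phi\in\Delta$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Letters are covered by the definition of $V$, and
Boolean connectives by maximal consistency. Let $\phi$ be $\K\psi$ or
$\Kh\psi$, so that $\psi\in A$.

If $x\in\cls{\K\psi}$, every member of $x$ contains $\psi$, by \ax{T}. If
$x\notin\cls{\K\psi}$, some member of $x$ omits $\psi$: like every class, $x$
contains an MCS from the first round, and for that MCS the second round
supplied such a member. By the induction hypothesis, then,
$G_\psi=\cls{\K\psi}$. This settles the case $\phi=\K\psi$. By
Proposition~\ref{prop.key} it also gives $\overline{G_\psi}=\cls{\Kh\psi}$,
which by Lemma~\ref{lem.closure} settles the case $\phi=\Kh\psi$.
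\end{proof}

\begin{theorem}[Strong completeness]
For every set $\Sigma$ of formulas, $\Sigma\vDash\phi$ implies
$\Sigma\vdash\phi$.
\end{theorem}
\begin{proof}
If $\Sigma\nvdash\phi$, then $\Sigma\cup\{\neg\phi\}$ is consistent. By
Lemma~\ref{lem.truth}, it is true at the state $\Delta_0$ of its selected
model.
\end{proof}

It remains to count the selected sets.

\begin{theorem}[Decidability]
A satisfiable formula with $n$ subformulas has a model with at most $n^3$
states and fewer than $n$ actions. Satisfiability is NP-complete, and $\SKh$ is
decidable.
\end{theorem}
\begin{proof}
A satisfiable $\phi$ is consistent by Theorem~\ref{thm.sound}, so it is
satisfied in $\M^{\{\phi\}}$ by Lemma~\ref{lem.truth}. The members of $A$ are
proper subformulas of $\phi$, so $|A|\leq n-1$. The first round selects at most
$1+(n-1)n\leq n^2$ sets, and the second adds at most $n-1$ for each of them.
Thus $|W|\leq n^3$.

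To test $\phi$ for satisfiability, guess a model within these bounds over the
letters of $\phi$, and evaluate the subformulas from the inside out. By
Lemma~\ref{lem.closure}, evaluating $\Kh\psi$ means computing
$\overline{G_\psi}$. Start from $G_\psi$, and add a new class whenever one has
a move inside the current set. This stops, at $\overline{G_\psi}$, after at
most $|W|$ additions. So satisfiability is in NP. It is NP-hard because it
includes propositional satisfiability. Finally, by soundness and completeness,
$\vdash\phi$ iff $\neg\phi$ is unsatisfiable.
\end{proof}

\section{Conclusion}

The axioms of $\SKh$ say that knowing how is a closure operator on sets of
epistemic classes, and that the empty set is closed. Once the semantics is put
in the same form, soundness can be read off, and completeness rests on the
single rule leading from $\K\psi\to\Kh\chi$ to $\Kh\psi\to\Kh\chi$.

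In the selected model, $\Delta\rel{\psi}\Gamma$ and $\Gamma\sim\Gamma'$ imply
$\Delta\rel{\psi}\Gamma'$. The model therefore has perfect recall in the sense
of \cite{LiWang21plan}, and our three theorems also hold over models with that
property.

The cubic bound depends on having one agent, since the second round must create
no new classes. It would be interesting to see how much the closure lemma can
shorten the completeness proof for distributed knowing how \cite{LiuWang25},
where the relations of different groups interact.

\end{document}
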